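\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\mathsf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf The Complexity of Multilevel Coordination Control\\ without Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Synthesis procedures for multilevel coordination control under partial observations rely on conditional normality, whereas the achievable behaviors are characterized by conditional observability. We determine the cost of dropping normality. The problem is to decide whether a prefix-closed specification has a nonempty conditionally controllable and conditionally observable sublanguage. Assume that all coordinator events are observable and that every cycle of the specification contains an event of the top coordinator. Then the problem is Ackermann-complete for two levels and hyper-Ackermann-complete for three levels. For every fixed number $d$ of levels, it is complete for the fast-growing class indexed by a tower of $d-1$ omegas. Without the assumption on cycles, it is undecidable. The lower bounds hold even if only one event is unobservable, the specification is conditionally controllable, and all coordinator projections are observers.
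\end{abstract}

\section{Introduction}

Coordination control~\cite{JDEDS} avoids the construction of a global plant by supervising each subsystem together with a coordinator, which is an abstraction of the plant. In the multilevel version, subsystems are organized into groups, each with its own coordinator, and a further coordinator is placed above the groups.

Komenda, Masopust, and van Schuppen~\cite{KMS} combine a top-down design of three-level coordinators with a bottom-up computation of a posteriori supervisors. Their procedure consists of a fixed number of rounds of standard operations on automata, and its steps are stated to be polynomial if the coordinator projections are observers. It is based on conditional \emph{normality}. The architecture itself requires only conditional \emph{observability}~\cite{KMS,ACC15}, which is not preserved under union. The procedure may therefore return the empty language although suitable supervisors exist. The conclusion of~\cite{KMS} proposes to narrow this gap by means of relative observability~\cite{RO}.

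In this paper, we ask what it costs to close the gap. We do not require maximal permissiveness, but only that some nonempty solution be found whenever one exists. Specifications are prefix-closed throughout. Suppose that coordinator events are observable and that every cycle of the specification contains an event of the top coordinator. We prove that the existence of a solution in a $d$-level architecture is then complete for the class $\mathbf F_{\Omega_{d-1}}$, where $\Omega_1=\omega$, $\Omega_2=\omega^\omega$, and so on. In particular, the size of the smallest solution has no primitive recursive bound for a single coordinator, and no multiply recursive bound for the three-level architecture of~\cite{KMS}. If the assumption on cycles is dropped, the problem is undecidable.

The lower bounds hold under the observer condition of~\cite{KMS} and with one unobservable event. They do not contradict results about normality. They show that every computable replacement of normality must miss solutions.

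We are not aware of earlier non-elementary lower bounds for this problem. The undecidability results of decentralized control~\cite{Thistle,Tripakis} use incomparable observations, while in our instances the observations form a chain. For the usual objectives, such chains cost one exponential per level~\cite{PR79,PR90}. The difference here is that every word of a coordinator must be realized by \emph{some} word of the level below, so that the number of available words matters. The closest precedent for this effect is the non-elementary memory bound of Chatterjee and Doyen~\cite{CD} for stochastic games; see also the Ackermann-complete energy games of P\'erez~\cite{Perez}.

Several of our tools are adapted from the theory of counter systems. The simulation of a machine on a budget is due to Mayr~\cite{Mayr} and Schnoebelen~\cite{Sch}, and our long computations are a form of the hydra game~\cite{KP}. Nested counters were studied in~\cite{DT,RV}. Balasubramanian and Schmidt~\cite{BS} recently obtained the first natural complete problems for all the classes $\mathbf F_{\Omega_h}$, together with length bounds for the embedding order on trees. Our upper bound needs a stricter order, which we reduce to theirs.

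Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:problem} states the problem and the results. Sections~\ref{sec:sim} and~\ref{sec:lower} prove the lower bound, and Section~\ref{sec:upper} the matching upper bound. Section~\ref{sec:general} treats specifications with arbitrary cycles.

\section{Preliminaries}\label{sec:prel}

We use the standard notions of supervisory control~\cite{CL}. A \emph{generator} $G$ is a deterministic finite automaton with a partial transition function, and $L(G)$ is the prefix-closed language it generates. The synchronous product is denoted by $\parallel$. The event set $A$ is partitioned into controllable events $A_c$ and uncontrollable events $A_u$, and $Q$ is the projection erasing unobservable events.

Let $M\subseteq E$ be prefix-closed. The language $M$ is \emph{controllable} with respect to $E$ if
\[
 s\in M,\ \sigma\in A_u,\ s\sigma\in E\ \Longrightarrow\ s\sigma\in M.
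\]
It is \emph{observable} with respect to $E$ if, for all $s,s'\in M$ with $Q(s)=Q(s')$ and all $\sigma\in A_c$,
\[
 s\sigma\in M,\ s'\sigma\in E\ \Longrightarrow\ s'\sigma\in M.
\]
A nonempty $M$ is a closed-loop language of the plant $E$ if and only if it has both properties. A projection $P$ is an \emph{observer}~\cite{WW} for a prefix-closed language $L$ if the \emph{projected future} $\{P(w)\mid sw\in L\}$ of a word $s\in L$ depends only on $P(s)$.

We next recall the complexity classes of~\cite{Hier}. Ordinals below $\eps_0$ are written in Cantor normal form $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_r}$ with $\beta_1\ge\dots\ge\beta_r$, and $\|\alpha\|=\sum_i(1+\|\beta_i\|)$. The natural sum $\oplus$ merges normal forms. It is strictly monotone, and the ordinals below any $\omega^\beta$ are closed under it. Let $\Omega_1=\omega$ and $\Omega_{h+1}=\omega^{\Omega_h}$. With $\lambda$ denoting a limit ordinal, fundamental sequences and Hardy functions are defined by
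\begin{gather*}
 (\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1),\\
 (\gamma+\omega^{\lambda})(x)=\gamma+\omega^{\lambda(x)},\qquad H^0(x)=x,\\
 H^{\alpha+1}(x)=H^\alpha(x+1),\qquad H^\lambda(x)=H^{\lambda(x)}(x).
\end{gather*}
Put $F_\alpha=H^{\omega^\alpha}$. The class $\mathcal F_{<\alpha}$ consists of the functions computable in time bounded by a fixed iterate of some $F_\beta$, $\beta<\alpha$. These are the primitive recursive functions for $\alpha=\omega$ and the multiply recursive functions for $\alpha=\omega^\omega$.

The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(\rho(n))$ for some $\rho\in\mathcal F_{<\alpha}$. Hardness refers to many-one reductions in $\mathcal F_{<\alpha}$. The classes $\mathbf F_\omega$ and $\mathbf F_{\omega^\omega}$ are called Ackermann and hyper-Ackermann.

\begin{lem}[\cite{Hier,Ord}]\label{lem:facts}
Let $h\ge1$ and $\alpha=\Omega_h$.
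\begin{enumerate}
\item For $f,f'\in\mathcal F_{<\alpha}$, there is $\rho\in\mathcal F_{<\alpha}$ with $f\circ F_\alpha\circ f'\le F_\alpha\circ\rho$.
\item Some problem of $\mathbf F_\alpha$ cannot be decided within any time bound from $\mathcal F_{<\alpha}$.
\item Let $g$ be elementary and strictly increasing with $g(x)>x$. There is $\rho\in\mathcal F_{<\alpha}$ such that every sequence $\Omega_{h+1}>\alpha_0>\alpha_1>\cdots$ with $\|\alpha_i\|\le g^i(n)$ for all $i$ has at most $F_\alpha(\rho(n))$ terms.
\end{enumerate}
\end{lem}

For the first two items, see~\cite[Lemma~4.6 and Section~5]{Hier}. The third is~\cite[Theorem~3.3]{Ord} combined with the bound in the proof of~\cite[Theorem~4.2]{Hier}.

\section{Multilevel Coordination Control}\label{sec:problem}

Fix $d\ge2$ and put $h=d-1$. A \emph{$d$-level architecture} for a plant $G=G_1\|\dots\|G_m$ over $A$ is a rooted tree whose leaves have depth $h$ and correspond to the subsystems. Inner nodes are \emph{coordinators}. The root is denoted by $k$, and the parent of a node $v$ by $\hat v$.

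Every node $v$ has an alphabet $A_v\subseteq A$, with projection $P_v$. The alphabet of a leaf consists of the events of its subsystem and those of its parent. The alphabets of any two nodes intersect in the alphabet of their nearest common ancestor. In particular, $A_{\hat v}\subseteq A_v$, as in~\cite{KMS}. Events of $A_k$ are called \emph{root events}.

The plant of a coordinator $v$ is $L_v=\|_{i=1}^mP_v(L(G_i))$, and the plant of the leaf $v$ of $G_i$ is $L_v=L(G_i)\|A_v^*$. All nodes are \emph{supervised}, except for the root if $d\ge3$. For a prefix-closed $M\subseteq L(G)$, let
\[
 E_v(M)=\begin{cases}
 L_v\parallel P_{\hat v}(M)&\text{if $v$ has a supervised parent,}\\
 L_v&\text{otherwise.}\end{cases}
\]

\begin{definition}
The language $M$ is \emph{conditionally controllable} (\emph{conditionally observable}) if $P_v(M)$ is controllable (observable) with respect to $E_v(M)$ for every supervised node $v$.\hfill$\triangleleft$
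\end{definition}

For a nonempty $M$, the two conditions together say that each $P_v(M)$ is the closed loop of a supervisor acting on $E_v(M)$. For $d=2$, they are the conditions of~\cite[Theorem~6]{KMS}. For $d=3$, they are~\cite[Definitions~10 and~11]{KMS} with observability in place of normality. For $d>3$, we have extended those definitions in the direct way.

\begin{problem}\label{prob}
Given are generators $G_1,\dots,G_m$, a $d$-level architecture, and a generator of a prefix-closed specification $K\subseteq L(G)$ that is conditionally decomposable, that is, $K=\|_{v\text{ leaf}}P_v(K)$. A \emph{solution} is a nonempty prefix-closed $M\subseteq K$ that is conditionally controllable and conditionally observable. Decide whether a solution exists.\hfill$\triangleleft$
\end{problem}

An instance is \emph{prompt} if every cycle of the generator of $K$ contains a root event. It is \emph{tame} if
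\begin{enumerate}
\item only one event is unobservable, and it belongs to no coordinator alphabet,
\item for every coordinator $v$, the projection $P_v$ is an observer for $K$ and for every $L(G_i)$, and
\item $K$ is conditionally controllable.
\end{enumerate}
Thus, in a tame instance, $K$ itself would be a solution if one more event were observable.

\begin{theorem}\label{thm:main}
For every fixed $d\ge2$, Problem~\ref{prob} restricted to prompt instances with observable coordinator events is $\mathbf F_{\Omega_{d-1}}$-complete. Every solvable instance of this kind has a regular solution. Hardness holds for prompt tame instances with $d$ subsystems.
\end{theorem}

\begin{theorem}\label{thm:undec}
For every fixed $d\ge2$, Problem~\ref{prob} is undecidable for tame instances with $d$ subsystems, whether or not solutions are required to be regular.
\end{theorem}

\begin{corollary}
Consider the number of states of a smallest regular solution, if there is one, as a function of the size of a $d$-level instance. For prompt tame instances, it has no upper bound in $\mathcal F_{<\Omega_{d-1}}$. For tame instances, it has no computable upper bound.
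\end{corollary}
\begin{proof}
Whether a given generator generates a solution can be checked in elementary time. A bound would thus allow exhaustive search. This contradicts Theorem~\ref{thm:main} and Lemma~\ref{lem:facts}(2) in the first case, and Theorem~\ref{thm:undec} in the second.
\end{proof}

\section{Supervisors as Nested Counters}\label{sec:sim}

Consider the words of a solution that have the same projection to the root. Their projections to the intermediate levels group them into nested classes. We show that the plant can force supervisors to compute with these classes.

A \emph{population} over a finite set $S$ of colors is a finite set of colored tokens with equivalence relations $\sim_0,\dots,\sim_h$. Each relation refines the preceding one, $\sim_0$ is total, and $\sim_h$ is equality. Classes of $\sim_l$ are called \emph{$l$-classes}. In the following operations, $f,f_0,f_1$ are partial maps on $S$, and a token whose new color is undefined is discarded.
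\begin{itemize}
\item $\op{copy}_l(f_0,f_1)$, $1\le l\le h$, replaces each token $x$ of color $q$ by tokens $(x,i)$ of color $f_i(q)$, $i=0,1$. Here $(x,i)\sim_j(y,i')$ if and only if $x\sim_jy$ and, in case $j\ge l$, also $i=i'$.
\item $\op{choose}(f_0,f_1)$ recolors each token by $f_0$ or by $f_1$. The choice is made separately for each token.
\item $\op{filter}_l(Y,f)$, $1\le l<h$, deletes every $l$-class having no token with a color in $Y\subseteq S$, and recolors the remaining tokens by $f$.
\end{itemize}
After an operation, any set of tokens may be lost.

A \emph{population system} assigns an operation to each letter of a finite nonempty alphabet $\Sigma$. The possible results of the operation of $a$, losses included, are the \emph{$a$-successors} of a population. A population $X$ is \emph{viable} if there are nonempty populations $X(t)$, $t\in\Sigma^*$, such that $X(\eps)=X$ and every $X(ta)$ is an $a$-successor of $X(t)$.

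All our hard instances use the following \emph{chain architecture}. Let $B_0\subseteq\dots\subseteq B_h=A$, and let $G_1$ be a generator over $A$. Take a path $v_0,\dots,v_h$ with alphabets $B_0,\dots,B_h$ from the root to the leaf of $G_1$. To each $v_l$, $l<h$, attach a side path down to depth $h$. Its nodes have the alphabet $B_l$, and its leaf is a one-state generator of $B_l^*$.

There are $d$ subsystems, the plant language is $L=L(G_1)$, and every $K\subseteq L$ is conditionally decomposable. For $d=3$, the coordinator alphabets are those obtained from the shared events by the top-down design of~\cite{KMS}, without any extension.

Write $P_l$ for the projection to $B_l$, and $M_l=P_l(M)$. Assume that the events of $B_0$ are uncontrollable, that $P_0(L)=B_0^*$, and that the events of $B_{h-1}$ are observable. Then a nonempty prefix-closed $M\subseteq K$ is a solution if and only if
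\begin{itemize}
\item[(C0)] $M_0=B_0^*$,
\item[(C1)] $M_l$ is controllable with respect to $P_l(L)\|M_{l-1}$ for $1\le l\le h$, and
\item[(C2)] $M$ is observable with respect to $L\|M_{h-1}$.
\end{itemize}
Indeed, (C0) is the condition at the root if $d=2$, and at the side child of the root if $d\ge3$. Given (C0), conditions (C1) and (C2) are those at $v_1,\dots,v_h$. Every other supervised node satisfies $E_v(M)=P_v(M)$.

\begin{lem}\label{lem:sim}
From a population system and a color $q_0$, one can construct in polynomial time a prompt tame instance with the chain architecture that is solvable if and only if a single token of color $q_0$ is viable.
\end{lem}
\begin{proof}
Let $B_0=\Sigma$. For $l\ge1$, let $B_l$ consist of $\Sigma$, an event $\#$, and events $0_j,1_j,u_j$ for $1\le j\le l$. The alphabet $B_h$ contains two further events, $e$ and $\tau$. The uncontrollable events are those of $\Sigma$ and the $u_j$. Only $\tau$ is unobservable.

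Add a color $*$ that is fixed by all maps and belongs to all filter sets. The generator of $K$ has a state for each color, and $q_0$ is initial. For each color $q$ and letter $a$, it has the following paths from $q$, according to the operation of $a$:
\[
\begin{array}{lll}
\op{copy}_l: & a0_l\#\to f_0(q), & a1_l\#\to f_1(q),\\
\op{choose}: & a0_h\#\to f_0(q), & a\tau\#\to f_1(q),\\
\op{filter}_l: & a0_l\#\to f(q), & a0_l1_{l+1}u_l\ \text{ if } q\in Y.
\end{array}
\]
Paths share their common prefixes, and $\langle q,w\rangle$ is the new state reached by a nonempty prefix $w$ without $\#$. A transition under $\#$ is omitted if its target is undefined. For $q=*$ and a filter letter, we also add the paths $a0_l1_{l+1}\#$ and $a0_l1_{l+1}u_l\#$ back to $*$. Finally, from every $\langle q,w\rangle$ with $q\ne*$, an \emph{escape} $e\tau e$ leads through two new states to $\langle*,w\rangle$.

The generator $G_1$ is obtained by adding a self-loop $0_h$ at every state $\langle q,a\tau\rangle$, and a self-loop $\tau$ after $e\tau$ on every escape.

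\emph{The instance is prompt and tame.} Every cycle of the generator of $K$ passes through a color, and hence contains an event of $\Sigma$. Fix $j<h$. The added self-loops are erased by $P_j$, so every state has the same projected future in both generators. For $j=0$, this future is always $\Sigma^*$.

Let $j\ge1$. The state $\langle q,w\rangle$ and the states on its escape have the same projected future as $\langle*,w\rangle$: they reach that state by erased events, and every path from them can be imitated from it, up to erased events. Consequently, $q$ has the same projected future as $*$.

Since $\#\in B_j$, the word $P_j(s)$ determines whether $s$ leads to a color and, if not, it determines $P_j(w)$ for the current $w$. Two distinct words $w,w'$ have the same projection in two cases only. Either all events between their letter $a$ and $\#$ are erased, or they are $a0_j$ and $a0_j1_{j+1}$ for a filter letter. In both cases, $\langle*,w\rangle$ and $\langle*,w'\rangle$ have the same projected future.

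Hence $P_j$ is an observer for $K$ and $L$, and $P_j(K)=P_j(L)$ is the projected future of $*$. The observer property for the one-state subsystems is trivial. As the added self-loops are controllable, $K$ satisfies (C0) and (C1).

\emph{A solution implies viability.} Let $M$ be a solution. Since $\tau,0_h\notin B_{h-1}$, condition (C2) gives, for $\sigma\in\{\tau,0_h\}$,
\begin{equation}\label{eq:excl}
 s\tau\in M,\ s\tau\sigma\in L\setminus K\ \Longrightarrow\ s\sigma\notin M.
\end{equation}
Therefore, no word of $M$ contains $e\tau$, and $M$ never contains both $sa0_h$ and $sa\tau$.

Let $X(t)$ consist of the words $s\in M$ with $P_0(s)=t$ that lead to a color. Give $s$ that color, and put $s\sim_js'$ if $P_j(s)=P_j(s')$. Then $X(\eps)=\{\eps\}$. Every $X(t)$ is nonempty, because $ta\in M_0$ for $a\in\Sigma$. If $a$ is a copy or a choose letter, then $X(ta)$ is an $a$-successor of $X(t)$ by construction and by~\eqref{eq:excl}.

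Let $a$ be a $\op{filter}_l(Y,f)$ letter, let $s\in X(t)$, and suppose that $sa0_l\#\in M$. Then $z=P_l(s)a0_l\in M_l$. We have $zu_l\in P_l(L)$, because this word is in the projected future of $*$. Since $u_l\notin B_{l-1}$, condition (C1) gives $zu_l\in M_l$. No escape is completed in $M$, so $M$ contains a word $s'a0_l1_{l+1}u_l$ with $s'\sim_ls$, and the color of $s'$ is in $Y$. Thus $X(ta)$ is an $a$-successor also in this case.

\emph{Viability implies a solution.} Given the populations $X(t)$, name the initial token $\eps$. A token of $X(ta)$ that comes from a token named $s$ is named $sw$, where $w$ is the corresponding path ending with $\#$ in the table. By induction, a name leads to the color of its token, and $s\sim_js'$ holds if and only if $P_j(s)=P_j(s')$.

Let $M$ consist of the prefixes of the following words: $sa$, for all names $s$ and $a\in\Sigma$, and $sa0_l1_{l+1}u_l$, for all $\op{filter}_l(Y,f)$ letters $a$ and names $s$ with a color in $Y$. Then $M\subseteq K$, and (C0) holds.

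To check (C1), let $w\in M$, $j\ge1$, and $P_j(w)\sigma\in P_j(L)$ with $\sigma$ uncontrollable. We show that $P_j(w)\sigma\in M_j$.
\begin{itemize}
\item If $\sigma\in\Sigma$, then $w$ is a name and $w\sigma\in M$.
\item If $\sigma=u_l$ with $l<j$, then $w=sa0_l1_{l+1}$ for a filter letter $a$, and $w\sigma\in M$.
\item If $\sigma=u_j$, then $w$ is $sa0_j$ or $sa0_j1_{j+1}$ for a $\op{filter}_j(Y,f)$ letter $a$. The token $s$ has a color in $Y$ or survives the filter. In both cases, some $s'\sim_js$ has a color in $Y$, and $P_j(w)\sigma=P_j(s'a0_j1_{j+1}u_j)\in M_j$.
\end{itemize}

Finally, two distinct words of $M$ with the same observation have the form $sa$ and $sa\tau$. The only events that $L$ allows after both are $0_h$ and $e$, and $M$ allows neither after either word. Hence (C2) holds.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

It is convenient to describe population systems by programs. A \emph{program} is a finite flowchart. Each location holds one of the three operations, or one of the following instructions:
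\begin{itemize}
\item $\op{new}(q)$ adds a token of color $q$ that forms a new $1$-class;
\item $\op{test}(Y)$ stops the run unless some token has a color in~$Y$;
\item a branch continues at either of two locations.
\end{itemize}
Tokens may be lost after every instruction. We write $X+q$ for the population $X$ extended by a token of color $q$ in a new $1$-class.

\begin{lem}\label{lem:prog}
From a program with initial location $p_0$, one can construct in polynomial time a population system, having the locations among its colors, with the following property. For every population $X$ over the colors of the program, $X+p_0$ is viable if and only if the program has an infinite run from $X$. Moreover, some letter $c$ discards all colors of the program.
\end{lem}
\begin{proof}
Add the locations and a symbol $\top$ as new colors. Let $Z_p$ consist of $\top$ and all locations other than $p$. For each location $p$ there is a letter $a_p$, all of whose maps send $Z_p$ to $\top$. On the remaining colors, it acts as follows.
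\begin{itemize}
\item If $p$ holds an operation, then $a_p$ performs it. Its maps send $p$ to the next location, except that $f_1(p)$ is undefined in a copy. A filter set is extended by all new colors.
\item If $p$ holds $\op{new}(q)$, then $a_p$ is a $\op{copy}_1$. The map $f_0$ fixes the colors of the program and sends $p$ to the next location. The map $f_1$ discards those colors and sends $p$ to~$q$.
\item If $p$ holds a test or a branch, then $a_p$ is a $\op{choose}$. Its maps fix the colors of the program and send $p$ to its two successors, which coincide for a test.
\end{itemize}
The \emph{probe} of a set of colors is the operation $\op{choose}(f,f)$, where $f$ sends this set to $\top$ and is undefined elsewhere. The letter $c$ is the probe of all new colors. For each location $p$ holding $\op{test}(Y)$, a letter $c_p$ is the probe of $Y\cup Z_p$.

Every population containing $\top$ is viable. Let $(p_i,X_i)_{i\ge0}$ be an infinite run. Then $X_{i+1}+p_{i+1}$ is an $a_{p_i}$-successor of $X_i+p_i$, and every other letter yields a successor containing $\top$. Hence $X_0+p_0$ is viable.

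Conversely, let $X+p$ be viable. If $p$ holds a test, the test succeeds, since otherwise $c_p$ empties the population. Some $a_p$-successor of $X+p$ is viable. It does not contain $\top$, and because of the letter $c$ it still contains the location token. It therefore equals $X'+p'$ for a step of the program from $(p,X)$ to $(p',X')$. Repeating this argument gives an infinite run.
\end{proof}

A \emph{counter} is a color whose tokens form singleton $1$-classes. Its value is the number of these tokens, and it is incremented by $\op{new}$. Recoloring or deleting all tokens of a color is a special case of $\op{choose}$.

To \emph{decrement} a counter, give some of its tokens an auxiliary color by $\op{choose}$, test for that color, and delete it. This is impossible at value zero. Otherwise, it removes at least one token, and it can remove exactly one.

\begin{lem}\label{lem:budget}
Let $\mathcal C$ be a deterministic counter machine started with zero counters. One can construct in polynomial time a program with a counter $b$ that behaves as follows when started with tokens of color $b$ only. If it has an infinite run, then $\mathcal C$ accepts. If $\mathcal C$ accepts in $T$ steps and initially $b\ge2T$, then it has an infinite run.
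\end{lem}
\begin{proof}
The program uses the counters of $\mathcal C$, the counter $b$, and a clock $y$. Each simulated step starts by decrementing $b$ and incrementing $y$. An increment of $x$ then decrements $b$ and increments $x$. A conditional decrement of $x$ becomes a branch: either delete all tokens of $x$ and take the zero exit, or decrement $x$, increment $b$, and take the other exit. On acceptance, all tokens are recolored to $b$ and the simulation restarts. On rejection, the run stops.

The sum of all counters, measured between simulated steps, never increases. In an infinite run it is eventually constant. From then on, no token is lost, all decrements are exact, and only empty counters are deleted. The clock grows with every step and is bounded, so there are infinitely many restarts. Between two of these restarts, the program follows the true computation of $\mathcal C$, which is therefore accepting.

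Conversely, an exact simulation of $T$ steps uses at most $2T$ tokens of $b$ and restores the initial value of $b$.
\end{proof}

It remains to produce a large value of $b$ by a program that cannot run forever. We need no upper bound on this value.

\begin{lem}\label{lem:hydra}
For every $n$, one can construct in time polynomial in $n$ a program that has no infinite run from the empty population, and has a run from it that reaches the exit with $b\ge F_{\Omega_h}(n)$.
\end{lem}
\begin{proof}
We use counters $b$ and $y$, and colors $0,\dots,n+1$, called \emph{ranks}, each with a marked version. The program increments $b$ a total of $n+1$ times and creates one token of rank $n+1$. It then duplicates the ranked tokens by $\op{copy}_1,\dots,\op{copy}_h$ in turn. Their classes now form a complete binary tree.

Next, it repeatedly either exits, or selects $l\in\{1,\dots,h\}$ and performs the following \emph{round}.
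\begin{enumerate}
\item Mark some ranked tokens, and test that a marked token exists.
\item If $l<h$, delete by $\op{filter}_l$ all $l$-classes without an unmarked token. If $l=h$, lower the rank of every marked token by one, discarding those of rank $0$.
\item Copy $b$ into $y$ by $\op{copy}_1$. Repeat the following any number of times: decrement $y$ and apply $\op{copy}_l(f_0,f_1)$, where $f_0$ is the identity, and $f_1$ removes the mark and is undefined on unmarked colors.
\item Delete all marked tokens and all tokens of $y$, and increment $b$.
\end{enumerate}

\emph{All runs are finite.} Let $\mathrm{wt}_h$ of a ranked token be its rank. For a set $U$ of ranked tokens within one $l$-class, $l<h$, let
\[
 \mathrm{wt}_l(U)=\bigoplus\nolimits_{U'}\omega^{\mathrm{wt}_{l+1}(U')},
\]
where $U'$ ranges over the nonempty intersections of $U$ with $(l+1)$-classes. By downward induction on $l$, removing tokens from $U$ strictly decreases $\mathrm{wt}_l(U)$.

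Each round is finite, because step~3 decrements $y$. A completed round replaces every $l$-class $U$ of ranked tokens by finitely many $l$-classes within the same $(l-1)$-class. If no token of $U$ was marked, at most a subset of $U$ remains. Otherwise, every replacing class has a smaller weight than $U$. For $l=h$, this is because the rank was lowered. For $l<h$, either the filter deletes $U$, or both its marked part and its unmarked part are proper subsets of $U$. In the latter case, every replacing class is isomorphic to a subset of one of the two parts.

Thus a class with a marked token is replaced by classes whose total contribution is smaller than $\omega^{\mathrm{wt}_l(U)}$. Such a class exists by the test in step~1. Hence every round strictly decreases the weight $\mathrm{wt}_0$ of the set of all ranked tokens.

\emph{Some run is long.} At level $h$, say that a token \emph{carries} its rank. At level $l<h$, a set of ranked tokens within one $l$-class carries $\omega^{\beta_1}+\dots+\omega^{\beta_r}$, $r\ge0$, if it meets at least $r+1$ classes of level $l+1$, and $r$ distinct ones of these intersections carry $\beta_1,\dots,\beta_r$, respectively. Initially, the ranked tokens carry $\Omega_{h+1}(n)$ at level $0$. This ordinal is a tower of $h$ omegas with $n+1$ on top.

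We prove by induction on $\alpha$ that if the ranked tokens carry $\alpha$ and $b\ge x+1$, then the exit can be reached with $b\ge H^\alpha(x)$. For $\alpha=0$, exit at once. For $\alpha=\gamma+1$, select $l=h$, mark one token of the $1$-class carrying the last exponent $0$, and make no copies. Afterwards, $\gamma$ is carried and $b\ge x+2$.

Let $\alpha$ be a limit. Pass to the class carrying its last exponent, and repeat this until an $l$-class $U$ carrying a successor $\beta+1$ is reached. This happens for some $1\le l\le h$, because the last exponent of a limit is nonzero and ranks are finite. If $l=h$, mark $U$. Otherwise, mark all of $U$ except for the subclass carrying the last exponent $0$.

In both cases, step~2 deletes nothing, and after it the marked set is nonempty and carries $\beta$. Make $x+1$ copies. The term $\omega^{\beta+1}$ is thereby replaced by $\omega^\beta\cdot(x+1)$, so the ranked tokens now carry $\alpha(x)$. This completes the induction.

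The lemma follows, since $H^{\Omega_{h+1}(n)}(n)=F_{\Omega_h}(n)$.
\end{proof}

We can now prove the hardness part of Theorem~\ref{thm:main}. Take a problem of $\mathbf F_{\Omega_h}$. Counter machines simulate Turing machines with elementary overhead. By Lemma~\ref{lem:facts}(1), a reduction in $\mathcal F_{<\Omega_h}$ therefore maps each input to a number $n$ and a deterministic counter machine $\mathcal C$ that starts with zero counters and gives the answer within $F_{\Omega_h}(n)/2$ steps.

Run the program of Lemma~\ref{lem:hydra}, delete the ranked tokens, and continue with the program of Lemma~\ref{lem:budget}. The resulting program has an infinite run from the empty population if and only if $\mathcal C$ accepts. Lemmas~\ref{lem:prog} and~\ref{lem:sim} turn it into the required prompt tame instance.

\section{The Upper Bound}\label{sec:upper}

In this section, all coordinator events are observable. We show that a sufficiently long finite part of a solution can be folded into a regular solution.

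Let $\mathcal T_h(\Lambda)$ be the set of finite unordered rooted trees of height at most $h$ with labels in a finite set $\Lambda$. All maps between trees preserve roots, parents, and labels. We write $T\le T'$ if there is an injective map from $T$ to $T'$. We write $T\preceq T'$ if there is a \emph{covering} $\varphi\colon T'\to T$, that is, a map that sends the children of each vertex $x$ \emph{onto} the children of $\varphi(x)$. A sequence is \emph{bad} for an order if no term is below or equal to a later term.

The order $\le$ is not sufficient for folding, because additional words bring additional control obligations. We first reduce $\preceq$ to $\le$. The idea of describing an upward-closed set through its complement was used for sets of vectors in~\cite{Bala}.

\begin{lem}\label{lem:code}
For fixed $h$, there are maps $\kappa\colon\mathcal T_h(\Lambda)\to\mathcal T_h(\Lambda')$ with $|\Lambda'|\le3^h|\Lambda|$ such that $\kappa(T)\le\kappa(T')$ implies $T\preceq T'$. The size of $\kappa(T)$ is bounded by an elementary function of $|\Lambda|$ and the size of $T$.
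\end{lem}
\begin{proof}
For height $0$, take the identity. Let $\kappa_0$ be the map for height $h-1$, with target labels $\Lambda_0\supseteq\Lambda$.

A \emph{pattern} is a tree of $\mathcal T_{h-1}(\Lambda_0)$ in which some non-root vertices are starred. Let $z^{[j]}$ be obtained from a pattern $z$ by replacing, from the leaves upwards, every subtree with a starred root by $j$ unstarred copies. Put
\[
 I(z)=\{y\mid y\le z^{[j]}\text{ for some }j\ge1\}.
\]
If $z\le z'$, with stars regarded as parts of labels, then $I(z)\subseteq I(z')$.

For a finite $B\subseteq\mathcal T_{h-1}(\Lambda_0)$, let $\mathrm{Av}(B)$ be the set of trees of $\mathcal T_{h-1}(\Lambda_0)$ into which no member of $B$ embeds. Let $r\ge1$ bound the number of vertices of each member of $B$. We \emph{compress} a tree $y$ recursively: compress the subtrees at its children, and then replace each maximal group of at least $r$ isomorphic results by one starred copy.

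By induction on the height, the resulting pattern $z$ satisfies $y\in I(z)$ and $z^{[r]}\le y$. A tree with at most $r$ vertices that embeds into some $z^{[j]}$ also embeds into $z^{[r]}$, since at each vertex it uses at most $r$ copies of a starred subtree. Hence $y\in\mathrm{Av}(B)$ implies $I(z)\subseteq\mathrm{Av}(B)$. If $Z(B)$ is the set of compressions of the members of $\mathrm{Av}(B)$, we obtain
\[
 \mathrm{Av}(B)=\bigcup\nolimits_{z\in Z(B)}I(z).
\]
In a compressed tree, each vertex has at most $r$ children of each isomorphism type. For fixed $h$, the number and the sizes of such trees are elementary in $r+|\Lambda_0|$.

Now let $T$ have the subtrees $T_i$ at the children of its root, and let $B_T$ be the set of all $\kappa_0(T_i)$. The tree $\kappa(T)$ has the root label of $T$. Below the root, it has one subtree $\kappa_0(T_i)$ for each $i$, and the patterns of $Z(B_T)$. The patterns are written with two new copies of $\Lambda_0$, one for starred and one for unstarred vertices.

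Suppose that $\kappa(T)\le\kappa(T')$. The subtrees of the first kind give an injection $\pi$ with $T_i\preceq T'_{\pi(i)}$. The patterns give $\mathrm{Av}(B_T)\subseteq\mathrm{Av}(B_{T'})$. No $\kappa_0(T'_j)$ lies in $\mathrm{Av}(B_{T'})$, and hence none lies in $\mathrm{Av}(B_T)$. So for each $j$ there is an $i$ with $T_i\preceq T'_j$. Use $\pi$ for the subtrees in its range, and these coverings for the others. Together they form a covering $T'\to T$.
\end{proof}

For the order $\le$, a bound of the following kind is proved in~\cite{BS}. We include a short argument, by the same method of residuals, for the form we need.

\begin{lem}\label{lem:length}
Every $\preceq$-bad sequence $T_0,T_1,\dots$ in $\mathcal T_h(\Lambda)$ is finite. For every elementary $f$ there is $\rho\in\mathcal F_{<\Omega_h}$ such that, if $|\Lambda|\le f(n)$ and each $T_i$ has at most $f(n+i)$ vertices, then the sequence has at most $F_{\Omega_h}(\rho(n))$ terms.
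\end{lem}
\begin{proof}
By Lemma~\ref{lem:code}, it suffices to consider $\le$-bad sequences.

Define quasi-orders $W(\alpha)$ as follows. The order $W(\omega^{\beta_1}+\dots+\omega^{\beta_r})$ is the disjoint union of the orders $W(\omega^{\beta_i})$. The order $W(\omega^\beta)$ consists of the finite multisets over $W(\beta)$, where $x\le y$ if the members of $x$ can be injectively matched with larger or equal members of $y$. The size of a multiset is $|x|=\sum_{y\in x}(1+|y|)$. Note that
\[
 W(\omega^{\alpha\oplus\beta})\cong W(\omega^\alpha)\times W(\omega^\beta),
\]
with sizes added. Moreover, $\mathcal T_h(\Lambda)\cong W(\gamma_h)$, where $\gamma_0=|\Lambda|$ and $\gamma_{l+1}=\omega^{\gamma_l}\cdot|\Lambda|$. Here $\gamma_h<\Omega_{h+1}$, and the size of a tree is its number of edges.

We claim that for each $l\ge1$ there is a polynomial $\pi_l$ with the following property. For $\alpha<\Omega_l$ and $x\in W(\alpha)$, there are $\alpha'<\alpha$ with $\|\alpha'\|\le\pi_l(\|\alpha\|+|x|)$ and a map
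\[
 \theta\colon\{y\in W(\alpha)\mid x\not\le y\}\to W(\alpha')
\]
such that $|\theta(y)|\le|y|$, and $\theta(y)\le\theta(y')$ implies $y\le y'$.

We use induction on $l$. Summands not containing $x$ can be mapped identically, so we may assume $\alpha=\omega^\beta$. If $x$ is empty, which covers the case $l=1$, take $\alpha'=0$. Otherwise, let $x$ have the members $x_1,\dots,x_r$. Let $x_i$ lie in the summand $W(\omega^{\delta_i})$ of $W(\beta)$, and write $\beta=\beta_i\oplus\omega^{\delta_i}$. The induction hypothesis for $x_i$ gives $\eta_i<\omega^{\delta_i}$ and a map $\theta_i$.

If $x\not\le y$, then for some $i$ the number $j$ of members of $y$ that are at least $x_i$ is smaller than $r$; otherwise a matching could be found greedily. List these $j$ members, and apply $\theta_i$ to the other members of $y$ in the same summand. This gives an element $\theta(y)$ of
\[
 W(\omega^{\delta_i})^j\times W(\omega^{\beta_i\oplus\eta_i})\cong W(\omega^{\zeta_{ij}}),
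\]
where $\zeta_{ij}$ is the natural sum of $\beta_i$, $\eta_i$, and $j$ copies of $\delta_i$. Since $\eta_i,\delta_i<\omega^{\delta_i}$, we have $\zeta_{ij}<\beta$. Thus $\alpha'=\bigoplus_{i,j}\omega^{\zeta_{ij}}$ is smaller than $\alpha$, and its norm is polynomially bounded. Comparable images come from the same pair $(i,j)$ and yield a matching of the original multisets. This proves the claim.

Given a bad sequence $x_0,x_1,\dots$ in $W(\gamma_h)$, apply the claim to its first term, map the other terms by $\theta$, and repeat. We obtain ordinals $\gamma_h=\alpha_0>\alpha_1>\cdots$, at least as many as there are terms, with
\[
 \|\alpha_{i+1}\|\le\pi_{h+1}(\|\alpha_i\|+|x_i|).
\]
Hence the sequence is finite. We may take $f$ and $\pi_{h+1}$ monotone. Under the size assumptions, $\|\alpha_i\|\le g^i(n+\|\gamma_h\|)$ for $g(x)=\pi_{h+1}(x+f(x))+x+1$, and Lemma~\ref{lem:facts}(3) applies.
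\end{proof}

We return to Problem~\ref{prob}. A \emph{family} consists of nonempty prefix-closed languages $M_v\subseteq P_v(K)$, one for each node, such that $P_{\hat v}(M_v)=M_{\hat v}$ for $v\ne k$. Define $E_v$ like $E_v(M)$, with $M_{\hat v}$ in place of $P_{\hat v}(M)$. The family is \emph{valid} if $M_v$ is controllable and observable with respect to $E_v$ for all supervised $v$.

\begin{lem}\label{lem:family}
The projections of a solution form a valid family. Conversely, the product $M=\|_vM_v$ of a valid family is a solution.
\end{lem}
\begin{proof}
The first statement is immediate. For the second, $M\subseteq K$ by conditional decomposability, and it suffices to show that $M_v\subseteq P_v(M)$.

Start with a word of $M_v$ and extend it over a growing connected set of nodes. Let a new node $v'$ be adjacent to a node $v''$ of the set. The events that $v'$ shares with the set all lie in $A_{v''}$. The languages $M_{v'}$ and $M_{v''}$ have the same projection to $A_{v'}\cap A_{v''}$. Hence some word of $M_{v'}$ agrees with the current word on their common events, and the two words can be interleaved.
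\end{proof}

A family is \emph{$N$-valid} if its languages are finite, their words have at most $N$ root events, and the implications defining validity hold for words $s,s'$ with fewer than $N$ root events.

For each node $v$, fix a complete deterministic automaton whose state $D_v(s)$ after reading $s$ determines whether $s\in P_v(K)$ and whether $s\in L_v$. A \emph{checkpoint} is a word that is empty or ends with a root event.

Given an $N$-valid family and $t\in M_k$, define a tree $T(t)$ as follows. Its vertices are the pairs $(v,Q(s))$, where $s\in M_v$ is a checkpoint with $P_k(s)=t$. The parent of $(v,o)$ is $(\hat v,P_{\hat v}(o))$. The label of $(v,o)$ consists of $v$ and the set of states $D_v(s)$ of all these checkpoints with $Q(s)=o$. The word $t$ is \emph{active} if the trees of its prefixes, in the order of increasing length, form a $\preceq$-bad sequence.

\begin{lem}\label{lem:fold}
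If there is an $N$-valid family all of whose active words are shorter than $N$, then there is a regular solution.
\end{lem}
\begin{proof}
For an active $t$, let $\varphi_t$ be the identity of $T(t)$. If $t$ is active and $ta\in M_k$ is not, fix a covering $\varphi_{ta}\colon T(ta)\to T(t')$, where $t'$ is a prefix of $t$. Note that $t'$ is active.

For $s\in M_v$ with $P_k(s)$ active, put $[s]=(Q(s),D_v(s))$. If $[s]=[s']$, then $s\sigma\in M_v$ if and only if $s'\sigma\in M_v$. For a coordinator, this holds because $s=s'$. For a leaf, $s$ and $s'$ have the same extensions in $E_v$, and controllability and observability apply.

Define a generator with the states $[s]$ and the initial state $[\eps]$. It has a transition from $[s]$ under $\sigma$ if $s\sigma\in M_v$. If $\sigma$ is not a root event, the target is $[s\sigma]$. Otherwise, the target is $(o,D_v(s\sigma))$, where
\[
 (v,o)=\varphi_{P_k(s\sigma)}(v,Q(s\sigma)).
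\]
This is a state, since coverings preserve labels. Let $M'_v$ be the generated language. By Lemma~\ref{lem:family}, it suffices to show that these regular languages form a valid family.

By induction on its length, a word $w\in M'_v$ leads to a state $(o_v(w),D_v(w))$, where $o_v(w)$ depends only on $Q(w)$. In particular, $M'_v\subseteq P_v(K)$. Since coverings preserve parents, the same induction gives
\begin{equation}\label{eq:parent}
 P_{\hat v}(w)\in M'_{\hat v},\qquad o_{\hat v}(P_{\hat v}(w))=P_{\hat v}(o_v(w)).
\end{equation}

To prove $M'_{\hat v}\subseteq P_{\hat v}(M'_v)$, we show the following lifting property. If $z\in M'_{\hat v}$ and $s\in M_v$ are checkpoints with $P_{\hat v}(s)=o_{\hat v}(z)$, then some $w\in M'_v$ with $P_{\hat v}(w)=z$ leads to $[s]$.

For $z=\eps$, we have $s=\eps$. Otherwise, write $z=z_0ya$, where $z_0$ is a checkpoint, $y$ has no root event, and $a$ is a root event. Put $o=o_{\hat v}(z_0)$. The covering $\varphi=\varphi_{P_k(oya)}$ maps $(\hat v,oya)$ to the parent of $(v,Q(s))$. It is onto on children and preserves labels. Hence there is a checkpoint $s_1\in M_v$ with
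\begin{gather*}
 P_{\hat v}(s_1)=oya,\qquad D_v(s_1)=D_v(s),\\
 \varphi(v,Q(s_1))=(v,Q(s)).
\end{gather*}
Write $s_1=s_0y'a$, where $s_0$ is a checkpoint, $P_{\hat v}(s_0)=o$, and $P_{\hat v}(y')=y$. Induction gives a word $w_0$ for $z_0$ and $s_0$. Then $w=w_0y'a$ is as required.

An arbitrary word of $M'_{\hat v}$ has the form $zy$, where $z$ is a checkpoint and $y$ has no root event. The word $o_{\hat v}(z)y$ belongs to $M_{\hat v}$. It is thus the projection of some $sy'\in M_v$, where $s$ is a checkpoint and $y'$ has no root event. If $w$ is given by the lifting property for $z$ and $s$, then $wy'\in M'_v$ projects to $zy$. Hence the languages $M'_v$ form a family. Denote its plants by $E'_v$.

Finally, let $w\in M'_v$ lead to $[s]$. Then $w\sigma\in M'_v$ if and only if $s\sigma\in M_v$. By~\eqref{eq:parent} and $D_v(w)=D_v(s)$, also $w\sigma\in E'_v$ if and only if $s\sigma\in E_v$. Words with equal observations lead to states $[s]$ and $[s']$ with $Q(s)=Q(s')$. Since $s$ and $s'$ have fewer than $N$ root events, controllability and observability carry over to $M'_v$.
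\end{proof}

\begin{lem}\label{lem:regular}
If some solution has only finitely many words with each root projection, then there is a regular solution.
\end{lem}
\begin{proof}
Restricting its projections to words with at most $N$ root events gives an $N$-valid family. The tree $T(t)$ is the same for all $N\ge|t|$. The active words form a prefix-closed set without an infinite branch, by Lemma~\ref{lem:length}. By K\H{o}nig's lemma this set is finite, so Lemma~\ref{lem:fold} applies for large $N$.
\end{proof}

We now complete the proof of Theorem~\ref{thm:main}. In a prompt instance of size $n$, a word of $K$ with at most $i$ root events has length at most $n(i+1)$. Hence Lemma~\ref{lem:regular} applies to every solution. Furthermore, the size of $T(t)$ is elementary in $n+|t|$, and the number of labels is elementary in $n$. By Lemma~\ref{lem:length}, the active words of every $N$-valid family are shorter than $F_{\Omega_h}(\rho(n))$, for a fixed $\rho\in\mathcal F_{<\Omega_h}$.

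For $N=1,2,\dots$, enumerate all $N$-valid families. Reject if there is none, and accept if one of them satisfies the assumption of Lemma~\ref{lem:fold}. Both answers are correct, and one of them is given by stage $F_{\Omega_h}(\rho(n))$. Stage $N$ takes time elementary in $n+N$. By Lemma~\ref{lem:facts}(1), the problem belongs to $\mathbf F_{\Omega_h}$.

\section{General Case: Specifications with Arbitrary Cycles}\label{sec:general}

We prove Theorem~\ref{thm:undec}. The idea is that one cycle of private events lets the local supervisor choose an arbitrary finite budget.

Given a deterministic counter machine $\mathcal C$, apply Lemmas~\ref{lem:budget} and~\ref{lem:prog} and the construction of Lemma~\ref{lem:sim}, all with $h=1$. Add to both generators a new initial state with three paths, again sharing common prefixes: a cycle $0_11_1$, a path $0_1\#$ to the color $b$, and a path $\tau\#$ to the color $p_0$. In $G_1$, also add a self-loop $0_1$ after this $\tau$.

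Place the result in the $d$-level chain architecture with $B_0=\dots=B_{d-2}=\Sigma$. Conditions (C0)--(C2) are then the same as for $d=2$. Every new state has the projected future $\Sigma^*$, and the new self-loop is controllable. Hence the instance is tame.

Let $M$ be a solution, and define the sets $X(t)$ as in the proof of Lemma~\ref{lem:sim}. They are nonempty by (C0). The set $X(\eps)$ contains a token of color $p_0$, since otherwise $X(c)$ would be empty for the letter $c$ of Lemma~\ref{lem:prog}. This token is a word $(0_11_1)^i\tau\#$. By~\eqref{eq:excl}, we have $(0_11_1)^i0_1\notin M$. Therefore $i$ is unique, and $X(\eps)$ consists of this token and at most $i$ tokens of color $b$. As in Lemma~\ref{lem:sim}, the populations $X(t)$ show that $X(\eps)$ is viable. By Lemmas~\ref{lem:prog} and~\ref{lem:budget}, $\mathcal C$ accepts.

Conversely, let $\mathcal C$ accept in $T$ steps, and put $i=2T$. The population with $i$ tokens of color $b$ and one token of color $p_0$ is viable. Name its tokens $(0_11_1)^j0_1\#$, $0\le j<i$, and $(0_11_1)^i\tau\#$, and construct $M$ as in Lemma~\ref{lem:sim}. Conditions (C0) and (C1) hold as before. For (C2), there is one new pair of words with equal observations, namely $(0_11_1)^i$ and $(0_11_1)^i\tau$. The only event that $L$ allows after both is $0_1$, and $M$ allows it after neither.

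Thus $M$ is a solution. It has finitely many words with each root projection, so a regular solution exists by Lemma~\ref{lem:regular}. Since acceptance by counter machines is undecidable, Theorem~\ref{thm:undec} follows.

\section{Concluding remarks}

We have located the limit of weakening conditional normality in multilevel coordination control. Any terminating procedure that returns either a solution or the empty language fails on some solvable tame instance. This applies to every computable relaxation of normality and to any number of a posteriori supervisors. For prompt instances with observable coordinator events, a complete procedure exists, and each additional level adds one omega to the tower that indexes its complexity.

The lower bounds use two features of the framework: the coordinator alphabets are fixed before synthesis, and the closed loop of a supervised coordinator must equal the projection of the global closed loop. They do not apply if alphabets may be extended freely, or if only safety of the product of the supervisors is required. We leave open the complexity of the prompt case for marked specifications with nonblocking supervisors.

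\end{document}
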